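# The Best Regret Exponent of Regularized Optimal-Point Variance Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized optimal-point variance reduction (ROVR) is a one-step lookahead Bayesian optimization method with two tuning sequences: a regularization weight $c_t$ and a Monte Carlo sample size $M_t$. For Matérn-$\nu$ priors with $\nu>2$, its known simple regret bound is $\widetilde O(T^{-\nu/(2\nu+d)})$. We show that no tuning, even a data-dependent one, raises the exponent of the expected simple regret above
$$\alpha_*=\frac{\nu-1}{\nu}\max\Big\{\frac{3\nu}{4\nu-2},\ \frac{4\nu+d}{4\nu+2d}\Big\}.$$
The same limit holds almost surely when the maximizer is interior, and there it is attained by one Monte Carlo sample and $c_t=t^{-1-d/(4\nu+2d)}$. In contrast, the previously analyzed choice of $c_t$ makes ROVR asymptotically an uncertainty sampler, whose exact exponent is $(2\nu-2)/(2\nu+d)$.

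## 1 Introduction

Bayesian optimization (BO) maximizes a costly function by fitting a Gaussian process (GP) and querying the optimizer of an acquisition function (AF). One-step lookahead AFs score a query by its effect on the next posterior.

Optimal-point variance reduction (OVR) [10, 15] is such an AF. It draws $M_t$ Monte Carlo (MC) samples of the maximizer and chooses the query that most reduces the posterior standard deviation at them. Takeno [15] added an exploration bonus of weight $c_t$, obtaining ROVR. His Theorem 4.5 bounds the expected Bayesian simple regret (BSR) by $\widetilde O(T^{-\nu/(2\nu+d)})$ for Matérn kernels when $M_t=\Theta(t)$ and $c_t$ decays polylogarithmically. He asked whether the bound can be tightened, whether the regularization is needed, and what the cumulative regret is.

This paper determines how far any tuning can improve the exponent. Our contributions are as follows:

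1. We prove that no tuning has an exponent above $\alpha_*$ (Theorem 4.2). Since $\alpha_*<1-1/\nu$, ROVR always falls polynomially short of the classical rate for this smoothness.
2. We find the exact pathwise exponent, at interior maximizers, for a fixed number of MC samples and a quickly decaying or zero $c_t$ (Theorem 4.3). It reaches $\alpha_*$ at a tuning for which the bound of [15] diverges.
3. We find the exact BSR exponent for the tuning of [15], and show that its cumulative regret is $T^{1-o(1)}$ (Theorem 4.4).

| Exponent $\alpha$ in $T^{-\alpha}$ | General | $\nu=\frac52,\ d=4$ | $\nu=5,\ d=1$ |
|---|---|---|---|
| Bound of [15] | $\frac{\nu}{2\nu+d}$ | 0.278 | 0.455 |
| Tuning of [15], exact | $\frac{2\nu-2}{2\nu+d}$ | 0.333 | 0.727 |
| $c_t=0$, fixed $M_t$, exact pathwise | $\frac{3\nu-3}{4\nu-2}$ | 0.563 | 0.667 |
| Best tuning, exact pathwise | $\alpha_*$ | 0.563 | 0.764 |
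| Classical rate [11] | $1-\frac1\nu$ | 0.600 | 0.800 |

### 1.1 Related Work

In the Bayesian setting, Scarlett [12], Iwazaki [6], and Takeno and Iwazaki [16] obtained $\widetilde O(\sqrt T)$ cumulative regret with high probability. They used the quadratic growth of sample paths near the maximizer [4]. Zheng [20] obtained this order in expectation for upper confidence bound methods. These results concern other AFs and give the simple regret exponent $1/2$.

Maximum variance reduction, or uncertainty sampling, has exponent $\nu/(2\nu+d)$ in the frequentist setting [17]. Kim et al. [9] study forced exploration added to general AFs. Polyak and Tsybakov [11] found the exponent $1-1/\nu$ for strongly concave objectives of smoothness $\nu$, which we use only as a yardstick.

We borrow several tools: bump functions [13], finite-rank and localized information gain bounds [18, 7, 6], and martingale consistency arguments [2]. Lemma A.3 adapts Jensen's lemma from viscosity theory [3, Lemma A.3].

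## 2 Preliminary

**Regularity assumptions.** Let $\mathcal X=[0,1]^d$ and $f\sim\mathcal{GP}(0,k)$, where $k$ is a Matérn kernel with $\nu>2$ and $k(x,x)=1$. Observations carry independent $\mathcal N(0,\lambda)$ noise with $\lambda>0$. We write $z$ for the maximizer of $f$ and $\mathcal I$ for the event that $z$ is interior. This event has positive probability, because the support of the prior contains bump functions. As in [15], posterior sampling and AF optimization are exact.

**Gaussian process model.** Let $\mathcal F_t$ be the history after $t$ observations, with posterior mean $\mu_t$, covariance $k_t$, and standard deviation $\sigma_t$. Round $t$ selects $x_{t+1}$. Define
$$\rho_t(x,y)^2=\operatorname{Var}_t(f(x)-f(y)),\qquad G_t(x)=\operatorname{tr}\operatorname{Cov}_t(\nabla f(x)),$$
$$s_t=\sigma_t(z),\quad G_t=G_t(z),\quad m_t=\max_x\sigma_t(x),\quad \eta_t=\sigma_t(x_{t+1}),$$
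$$P_t=\lambda/s_t^2,\qquad \phi_t=k_t(\cdot,z)/s_t^2.$$
The precision $P_t$ is the effective number of observations at $z$. The norm of the reproducing kernel Hilbert space $\mathcal H$ of $k$ is $\|\cdot\|$.

**Performance measure.** Let $\hat x_T$ maximize $\mu_T$, and put $r_T=f(z)-f(\hat x_T)$ and $\mathrm{BSR}_T=\mathbb E[r_T]$. The *pathwise exponent* is
$$\mathcal E=\sup\{\alpha: r_T=O(T^{-\alpha})\}.$$

**Notation.** The symbol $\lesssim$ hides a constant, which in pathwise statements may depend on the realization. We write $A_t\preceq B_t$ if $A_t\le t^{o(1)}B_t$. Set
$$p=\frac{2\nu}{2\nu+d},\qquad q=\frac{3\nu}{4\nu-2},\qquad a_*=\frac{3-p}{2},$$
$$\delta(a)=\max\{q,2-a\},\qquad \alpha(a)=(1-1/\nu)\,\delta(a).$$
Then $\alpha_*=\alpha(a_*)$, $3/4<q<1$, and
$$(1-1/\nu)\,q=3/2-q>1/2.\tag{1}$$

## 3 ROVR and Its Tunings

A *tuning* is a sequence of $\mathcal F_t$-measurable choices $c_t\ge0$ and $M_t\in\mathbb N\cup\{\infty\}$. Let $\pi_t$ be the empirical distribution of the maximizers of $M_t$ independent posterior paths, or their exact law if $M_t=\infty$. ROVR selects
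$$x_{t+1}\in\arg\min_x\int\sqrt{\sigma_t^2(y)-\frac{k_t(x,y)^2}{\lambda+\sigma_t^2(x)}}\;\pi_t(dy)-c_t\sigma_t(x).$$
OVR is the case $c_t=0$. We study this rule through
$$W_t(x)=\int\frac{k_t(x,y)^2}{\sigma_t(y)}\pi_t(dy),\qquad \widetilde W_t(x)=\frac{W_t(x)}{1+\sigma_t^2(x)/\lambda},\qquad \bar\rho_t=\int\rho_t(y,z)\pi_t(dy).$$

**Lemma 3.1 (One-step inequalities).** For every tuning, round, and $x\in\mathcal X$,
$$W_t(x_{t+1})+2\lambda c_t\eta_t\ge\widetilde W_t(x)+2\lambda c_t\sigma_t(x),\tag{2}$$
$$W_t(x_{t+1})\ge(1-\eta_t/m_t)\,\widetilde W_t(x),\tag{3}$$
$$|W_t(x)-s_t^3\phi_t(x)^2|\le3\sigma_t^2(x)\bar\rho_t,\qquad W_t(x)\le\sigma_t^2(x)\textstyle\int\sigma_t\,d\pi_t.\tag{4}$$

The proof is in Appendix B. Inequality (3) does not contain $c_t$, which lets us treat all tunings at once.

## 4 Analysis

### 4.1 Lower Bound for Every Tuning

ROVR targets the value of $f$ at $z$, whereas simple regret is governed by the gradient there. The next lemma shows that an almost efficient estimate of the value forces a poor estimate of the gradient.

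**Lemma 4.1 (Value–gradient trade-off).** Let $h\in(0,1]$. Let $n_t$ count the $i\le t$ with $|x_i-z|<h$, and let $S_t$ be the sum of $|x_i-z|^2/h^2$ over these $i$. Then
$$S_t+\tfrac\lambda2\|\phi_t\|^2\le n_t-P_t+Ch^{-2\nu},\qquad G_t\gtrsim\frac{h^{-2}}{h^{-2\nu}+S_t}.$$

**Theorem 4.2 (Lower bound).** For every tuning, $\mathcal E\le\alpha_*$ almost surely on $\mathcal I$, and
$$\limsup_{T\to\infty}T^\alpha\,\mathrm{BSR}_T=\infty\quad\text{for all }\alpha>\alpha_*.$$
If $c_t\preceq t^{-a}$ for some $a\ge a_*$, both statements hold with $\alpha(a)$ in place of $\alpha_*$, whatever $M_t$ is.

Appendix B proves both results.

**Proof sketch.** Suppose that $G_t\preceq t^{-(3/2-q)}$. A query near $z$ raises $P_t$ by one, up to two errors. The displacement of the sampled maximizers from $z$ costs $T^q$ in total. The regularizer costs at most $T^{(1+p)/2}$, by (3). Lemma 4.1 converts this small precision deficit into a lower bound on $G_T$, and hence on the regret.

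### 4.2 Matching Upper Bound

**Theorem 4.3 (Exact exponent for a fixed sample size).** Let $M_t=M<\infty$ be constant. Almost surely on $\mathcal I$:

- if $c_t=t^{-a+o(1)}$ with $a\ge a_*$, then $\mathcal E=\alpha(a)$;
- if $c_t=0$, then $\mathcal E=3(\nu-1)/(4\nu-2)$.

In particular, $M=1$ and $c_t=t^{-a_*}$ attain $\alpha_*$.

Appendix C contains the proof.

**Proof sketch.** If $G_t$ is large, MC noise tilts the AF near $z$, and the regularizer rewards moving away from $z$. Either effect makes $P_t$ grow by more than one per nearby query. Lemma 4.1 limits the total excess, so $G_t$ cannot stay large.

### 4.3 Slowly Decaying Regularization

**Theorem 4.4.** Let $c_t$ be deterministic with $c_t\ge t^{-a}$ for large $t$, where $0<a<p$, and let $M_t$ be arbitrary. Then $\eta_t/m_t\to1$, and the cumulative regret is $T^{1-o(1)}$ almost surely. Moreover,
$$\mathrm{BSR}_T\le T^{-\frac{2\nu-2}{2\nu+d}+o(1)}.$$
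This exponent cannot be increased, and it equals $\mathcal E$ almost surely on $\mathcal I$.

Appendix D contains the proof.

**Comparison with existing bounds.** Theorem 4.4 covers the theoretical and experimental schedules of [15]. For them, the known exponent improves by exactly the factor $2-2/\nu$, and no cumulative regret bound $O(T^{1-\varepsilon})$ holds.

Theorems 4.2 and 4.3 show that one MC sample already gives the best pathwise exponent. They also show that regularization can improve on one-sample OVR if and only if $d<2\nu(\nu-2)/(\nu+1)$.

## 5 Conclusion

The best pathwise exponent of ROVR at interior maximizers is $\alpha_*$, and no BSR bound for any tuning can have a larger exponent. The obstruction comes from the objective of OVR: it estimates the maximum value so efficiently that it learns too little about the location.

**Limitations and future work.** Theorem 4.3 is pathwise and assumes an interior maximizer. We do not prove that $\alpha_*$ is attained in expectation. Theorem 4.2 concerns horizon-independent tunings and gives a lower bound for infinitely many $T$. For $c_t=t^{-a}$ with $p\le a<a_*$, we only show $\mathcal E\le\alpha_*$.

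## A Auxiliary Results

We use the following standard facts [1, 8, 19]. The paths of $f$ are $C^2$, and $\|f\|_{C^2}$ has Gaussian tails. The space $\mathcal H$ is the restriction of the Sobolev space of order $\nu+d/2$. Thus $\mathcal H$ embeds in $C^2$, and $\|\chi((\cdot-x)/h)\|\lesssim h^{-\nu}$ for fixed $\chi\in C_c^\infty$ and $h\le1$.

The kernel $k_t$ is reproducing for the quadratic form $Q_t(g)=\|g\|^2+\lambda^{-1}\sum_{i\le t}g(x_i)^2$. Hence, for a bounded linear functional $\Lambda$,
$$\operatorname{Var}_t(\Lambda f)=\max_{Q_t(g)\le1}(\Lambda g)^2,\qquad \|\operatorname{Cov}_t(f(\cdot),\Lambda f)\|^2\le\operatorname{Var}_t(\Lambda f).\tag{5}$$
It follows that $\sigma_t(\cdot)$ and $\sqrt{G_t(\cdot)}$ are Lipschitz uniformly in $t$, that both are $\gtrsim t^{-1/2}$, and that
$$\rho_t(y,z)\le|y-z|\sqrt{G_t}+C|y-z|^2.\tag{6}$$

We also use Lévy's conditional Borel–Cantelli lemma [5]. For adapted events, almost surely the number of occurrences and the sum of the conditional probabilities are either both bounded or asymptotically equivalent. We apply it with $\mathcal G_t=\sigma(f,\mathcal F_t)$, given which the paths of round $t$ are independent posterior draws. Random constants and balls that define events are chosen from countable families.

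**Lemma A.1.** Let $h\le1$.

(i) If $I\subset\mathcal X$ is a segment of length $h$ and direction $v$, then for $g\in\mathcal H$ and $j\in\{1,2\}$,
$$h^j\max_I|\partial_v^jg|\lesssim\max_I|g|+h^\nu\|g\|.\tag{7}$$

(ii) If the queries of the rounds in $J\subset[0,T)$ lie in a ball of radius $h$, then $\sum_{t\in J}\eta_t^2\lesssim\log T+|J|h^{2\nu}$. Moreover, for $0<u\le1$,
$$\sum_{t<T}\eta_t^2\lesssim T^{1-p}\log T,\qquad \#\{t<T:\eta_t\ge u\}\lesssim u^{-2-d/\nu}\log T.\tag{8}$$

(iii) If a fixed subcube contains $n$ of the first $t$ queries, then $m_t^2\gtrsim(1+n)^{-p}$. In particular, $m_t^2\gtrsim t^{-p}$.

*Proof.* Take the minimal-norm extension of $g$ to $\mathbb R^d$ and split it at frequency $1/h$. By Cauchy–Schwarz, derivatives of order $j\le2$ of the high part are $O(h^{\nu-j}\|g\|)$. The same bound holds for derivatives of order $j=\lfloor\nu\rfloor+1$ of the low part. Taylor expansion of the low part gives a polynomial $\Pi g$ of degree at most $\lfloor\nu\rfloor$, linear in $g$, such that $|\nabla^j(g-\Pi g)|\lesssim h^{\nu-j}\|g\|$ on the ball for $j\le2$. Equivalence of norms on polynomials gives (i).

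Split $\mathcal H$ into $\ker\Pi$ and its orthogonal complement. Then $k$ is a kernel of bounded rank plus a kernel whose diagonal on the ball is $O(h^{2\nu})$. Discarding observations outside $J$ only increases variances. The information gain inequality [14, Lemmas 5.3 and 5.4] therefore gives
$$\sum_{t\in J}\eta_t^2\lesssim\log\det(I+K_J/\lambda)\lesssim\log T+|J|h^{2\nu},$$
where $K_J$ is the Gram matrix. Covering $\mathcal X$ gives $\sum_J\eta_t^2\lesssim h^{-d}\log T+|J|h^{2\nu}$ for arbitrary $J$. Taking $h^{2\nu}=T^{-p}$, or a small multiple of $u^2$, yields (8).

For (iii), let $h$ be a small multiple of $(1+n)^{-1/(2\nu+d)}$. Some ball of radius $h$ in the subcube contains $O(nh^d)$ queries. A unit bump on that ball has $Q_t\lesssim(1+n)^p$, and (5) applies. ∎

**Lemma A.2.** For $r\le1$ and $t_0<T$,
$$\sum_{t_0\le t<T}\ \max_{|y-z|\le r}k_t(x_{t+1},y)^2\lesssim s_{t_0}^2+r^2G_{t_0}+r^4+Tr^{4\nu}.$$

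*Proof.* The claim depends only on $z$ and the queries, so treat these as fixed. Let $\xi_t$ be the standardized innovation of observation $t+1$. The $\xi_t$ are orthonormal, and
$$u_t(y):=\operatorname{Cov}(f(y),\xi_t)=k_t(x_{t+1},y)\big/\sqrt{\lambda+\eta_t^2}.$$
Telescoping gives $\sum_{t\ge t_0}u_t(z)^2\le s_{t_0}^2$ and $\sum_{t\ge t_0}|\nabla u_t(z)|^2\le G_{t_0}$.

Split the spectral measure at frequency $1/r$. This writes $f=f^{\rm lo}+f^{\rm hi}$ with independent parts, and correspondingly $u_t=u_t^{\rm lo}+u_t^{\rm hi}$. The variance $b$ of $f^{\rm hi}$ is $O(r^{2\nu})$. Let $K$ and $K^{\rm hi}$ be the Gram matrices of all $T$ queries. Using the norm associated with the kernel of $f^{\rm hi}$,
$$\sum_{t<T}\|u_t^{\rm hi}\|_\infty^2\le b\sum_{t<T}\|u_t^{\rm hi}\|_{\rm hi}^2=b\operatorname{tr}\big(K^{\rm hi}(K+\lambda I)^{-1}\big)\le Tb^2/\lambda.$$
Bessel's inequality also gives $\sum_t\big(u_t^{\rm hi}(z)^2+r^2|\nabla u_t^{\rm hi}(z)|^2\big)\lesssim r^{2\nu}\le r^4$.

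On the ball, Taylor's theorem and the Sobolev embedding give
$$\max|u|^2\lesssim u(z)^2+r^2|\nabla u(z)|^2+\sum_{j=2}^{d+2}r^{2j}\operatorname{avg}|\nabla^ju|^2.$$
Apply this to $u_t^{\rm lo}$ and sum over $t\ge t_0$. By Bessel's inequality and the finiteness of the fourth spectral moment, $\sum_t|\nabla^ju_t^{\rm lo}(y)|^2\le\mathbb E|\nabla^jf^{\rm lo}(y)|^2\lesssim r^{4-2j}$. ∎

**Lemma A.3.** Let $\kappa$ be the largest constant such that $f(z)-f(x)\ge\kappa|x-z|^2$ on $\mathcal X$. Then $\Pr(\kappa<u)\lesssim u$.

*Proof.* Assume $u\le1$. Since $\mathcal H$ contains the linear functions, $f=f_0+\langle\xi,\cdot\rangle$, where $\xi$ is a nondegenerate Gaussian vector independent of $f_0$. Fix $f_0$. Let $A=\{\xi:\kappa\ge u\}$ and $\Psi(\xi)=\xi-2uz(\xi)$.

If $x$ maximizes $f_0+\langle w,\cdot\rangle+u|\cdot|^2$, then $\xi=w+2ux$ lies in $A$ and $z(\xi)=x$. Hence $\Psi(A)=\mathbb R^d$. Adding the growth inequalities for $\xi,\xi'\in A$ gives
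$$\langle\xi-\xi',z(\xi)-z(\xi')\rangle\ge2u|z(\xi)-z(\xi')|^2,$$
so $\Psi$ is 1-Lipschitz on $A$. It moves points by $O(u)$. If $\varphi$ is the density of $\xi$, then $1\le\int_A\varphi(\Psi(\xi))\,d\xi\le\Pr(\xi\in A)+Cu$. ∎

Write $l=\log t$. Call a path $g$ *plausible* in round $t$ if $e=g-\mu_t$ satisfies, for all $x,y$,
$$\|e\|_{C^2}\le l,\quad |e(x)|\le l\sigma_t(x),\quad |\nabla e(x)|\le l\sqrt{G_t(x)},\quad |e(x)-e(y)|\le l\rho_t(x,y).$$
Call $y$ an *inlier* if $|y-z|\le l^2\sqrt{G_t}$. By (6), inliers have $\rho_t(y,z)\lesssim l^4G_t$.

On $\mathcal I$, Lemma A.3 lets us fix a rational open ball $B\ni z$ on which $f$ is strongly concave. We take $B$ to depend only on $f$ and to have its closure in the interior of $\mathcal X$.

**Lemma A.4.** The posterior probability of an implausible path is $O(e^{-c\log^2t})$, uniformly in the data. Almost surely, for all large $t$:

(i) $f$ is plausible, and implausible paths contribute mass at most $t^{-10}$ to $\pi_t$.

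(ii) The maximizer $y$ of any plausible path satisfies $\kappa|y-z|^2\le2l\rho_t(y,z)$.

(iii) On $\mathcal I$, a posterior path is plausible and has an inlier maximizer in $B$ with conditional probability at least $p_0$, for some random $p_0>0$.

*Proof.* The posterior covariance is dominated by the prior covariance, so Anderson's inequality controls $\|e\|_{C^2}$. For the other conditions, consider $e(x)$ and $\int_0^1\partial_ve(x+\tau(y-x))\,d\tau$ with $|v|=1$. By (5), their standard deviations are $\gtrsim t^{-1/2}$ and Lipschitz in $(x,y,v)$. The functionals themselves are $O(\|e\|_{C^2})$-Lipschitz in $(x,y,v)$. A union bound at level $l/2$ over a net of mesh $t^{-2}$ proves the first claim.

Markov's inequality and the Borel–Cantelli lemma give (i). Part (ii) follows from $f(z)-f(y)\le(f-g)(z)-(f-g)(y)$.

For (iii), let $\mathcal C$ be the set of paths with maximizer in $B$ and Hessian at most $-I/j$ on $B$. Choose the integer $j$ so that $f\in\mathcal C$. There are countably many such sets. For each of them, $\Pr(f\in\mathcal C\mid\mathcal F_t)$ converges to a limit that is almost surely positive on $\{f\in\mathcal C\}$. If $g\in\mathcal C$ is plausible, its maximizer satisfies $|y-z|\le j|\nabla g(z)|\le2jl\sqrt{G_t}$. ∎

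## B Proofs for Sections 3 and 4.1

We drop the index $t$ within a round and write $x^+=x_{t+1}$.

*Proof of Lemma 3.1.* Let $\sigma'(y)$ be the standard deviation after querying $x$. Then
$$\sigma(y)^2-\sigma'(y)^2=\frac{k_t(x,y)^2}{\lambda+\sigma^2(x)},\qquad \frac{\lambda\,\sigma(y)}{\lambda+\sigma^2(x)}\le\sigma'(y)\le\sigma(y).$$
Hence $\widetilde W(x)\le2\lambda\int(\sigma-\sigma')\,d\pi\le W(x)$, which gives (2).

The left side of (2) is at least $\widetilde W(x)$ and at least $2\lambda cm$. Averaging these with weights $1-\eta/m$ and $\eta/m$ gives (3).

In a Hilbert space, $u\mapsto\langle w,u\rangle^2/|u|$ is $3|w|^2$-Lipschitz and at most $|w|^2|u|$. Applying this to the feature vectors of $k_t$ gives (4). ∎

*Proof of Lemma 4.1.* Take a smooth $\chi$ with $\chi(0)=1$ and $\chi(u)^2\le(1-|u|^2)_+$. Put $g=\chi((\cdot-z)/h)$. The function $g-\phi_t$ vanishes at $z$, so it is $Q_t$-orthogonal to $\phi_t$. Therefore
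$$P_t+\lambda\|g-\phi_t\|^2\le\lambda Q_t(g)\le\lambda\|g\|^2+n_t-S_t.$$
Together with $\|g\|\lesssim h^{-\nu}$, this proves the first claim. For the second, use the test function $u_1\chi(u)$ with $u=(x-z)/h$ in (5). ∎

**Lemma B.1 (Regret and gradient variance).** For every tuning, almost surely on $\mathcal I$,
$$\mathcal E=\sup\{\alpha:G_t=O(t^{-\alpha})\}.$$
If $\mathrm{BSR}_T=O(T^{-\alpha})$, then $\mathcal E\ge\alpha$ almost surely on $\mathcal I$.

*Proof.* We first show that $s_t\to0$ almost surely, without assuming $\mathcal I$. Otherwise, $k_t(y,z)\gtrsim1$ on a rational ball containing $z$. As in Lemma A.4(iii), the posterior probability that the maximizer lies in this ball stays bounded below. Thus $W_t(z)\gtrsim1$ in a positive fraction of rounds. In those rounds, either $\eta_t\ge m_t/2$, or (3) and (4) give $\eta_t^2\gtrsim W_t(z)$. In both cases $\eta_t\gtrsim1$, contradicting (8).

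Let $e=f-\mu_t$. For a net of mesh $u$,
$$e(z)\le Cu\|e\|_{C^2}+(s_t+Cu)\max_{\rm net}|e/\sigma_t|.$$
The last maximum has second moment $O(\log(1/u))$. Letting $t\to\infty$ and then $u\to0$ gives $\mathbb E\max\mu_t\to\mathbb E\max f$.

By martingale convergence, $\mu_t\to\mu_\infty=\mathbb E[f\mid\mathcal F_\infty]$ in $C^2$, almost surely and in mean. A measurable maximizer of $\mu_\infty$ thus has zero expected regret, so $z$ is $\mathcal F_\infty$-measurable. Consequently,
$$\mu_\infty(z)-\mu_\infty(x)\ge\mathbb E[\kappa\mid\mathcal F_\infty]\,|x-z|^2.$$
On $\mathcal I$, it follows that $\hat x_t\to z$ and that $\mu_t$ is eventually uniformly strongly concave near $z$. Hence $|\hat x_t-z|\lesssim|\nabla\mu_t(z)|\le l\sqrt{G_t}$, and $r_t\preceq G_t$.

Conversely, $\nabla f(\hat x_t)$ is Gaussian given $\mathcal F_t$. Its norm is below $l^{-2}\sqrt{G_t(\hat x_t)}$ with probability $O(l^{-2})$, which is summable along $t=2^j$. Along these times, on $\mathcal I$,
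$$\sqrt{G_t}\le\sqrt{G_t(\hat x_t)}+C|\hat x_t-z|\lesssim l^2|\hat x_t-z|\lesssim l^2\sqrt{r_t}.$$
Since $G_t$ is nonincreasing, the first claim follows. The second follows from the same display, because Markov's inequality and the Borel–Cantelli lemma give $r_t\preceq t^{-\alpha}$ along $t=2^j$. ∎

A sampled maximizer may lie far from $z$. The next lemma shows that this matters in few rounds.

**Lemma B.2 (Distant samples).** Almost surely on $\mathcal I$, if $G_t\preceq t^{-\alpha}$ with $\alpha>1/2$, then
$$\bar\rho_t\preceq G_t+t^{-1/3}s_t$$
outside a set of rounds with $\preceq T^{2/3}$ elements below $T$.

*Proof.* **Step 1.** Let $y$ maximize a plausible path and not be an inlier. Put $r=|y-z|$, $\rho=\rho_t(y,z)$, and $u=k_t(\cdot,y)-k_t(\cdot,z)$. Then
$$\|u\|\le\rho,\qquad u(y)-u(z)=\rho^2,\qquad|\nabla u(z)|\le\rho\sqrt G.$$
By Lemma A.4(ii), $r\sqrt G\le r^2/l^2\le\rho/2$ for large $t$. Taylor's theorem then gives a point of $[z,y]$ where the second derivative of $u$ along this line is at least $\rho^2/r^2\gtrsim\rho/l$.

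Apply (7) on this line, with $h^{\nu-2}$ a small multiple of $1/l$. Such a segment fits in $\mathcal X$ because $z$ is interior. We get $\|u\|_\infty\gtrsim\rho\,l^{-\nu/(\nu-2)}$. Since $u$ is $O(\rho)$-Lipschitz,
$$\|u\|_{L^2(\mathcal X)}\ge\rho/L\tag{9}$$
for large $t$, where $L\ge l^4$ is a fixed power of $l$. Also $|u|\le m\rho$, so $m\ge1/L$.

Thus rounds with $m<1/L$ have $\bar\rho\preceq G$. By (8), only polylogarithmically many rounds below $T$ have $\eta>L^{-2}$. We may therefore assume $m\ge1/L$ and $\eta\le L^{-2}$. Then (3) gives $W^*:=\max W\lesssim W(x^+)$.

**Step 2.** Let $K=\max_x|k_t(x,z)|\le s$ and $U=\int\rho^2/(s+\rho)\,d\pi$, with $\rho=\rho_t(y,z)$. Using (9), $\sigma(y)\le s+\rho$, the inlier bound, and Lemma A.4(i),
$$U\lesssim L^2\big((G^2+K^2)/s+W^*\big).$$
For all $x,y$,
$$\frac{k_t(x,y)^2}{\sigma(y)}\lesssim\frac{k_t(x,z)^2}{s}+\sigma^2(x)\frac{\rho^2}{s+\rho}.$$
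For $\rho\le s/2$, this follows from $|k_t(x,y)-k_t(x,z)|\le\sigma(x)\rho$. For $\rho>s/2$, the left side is at most $\sigma^2(x)(s+\rho)$, which suffices.

Taking $x=x^+$ gives $W^*\lesssim k_t(x^+,z)^2/s+L^{-4}U$. After absorbing $L^{-2}W^*$,
$$sW^*\lesssim k_t(x^+,z)^2+L^{-2}(G^2+K^2).\tag{10}$$
Hence $U\preceq(G^2+K^2)/s$. Since $\bar\rho^2\le U(s+\bar\rho)$ and $G,K\lesssim s$, we obtain $\bar\rho\preceq G+K$.

**Step 3.** It remains to count the rounds with $m\ge1/L$ and $K>l^5G+t^{-1/3}s$. This condition is $\mathcal G_t$-measurable. By Lemma A.4(iii), inliers have $\pi$-mass at least $p_0/2$ with conditional probability at least $p_0/2$.

When this happens, $W^*\gtrsim K^2/s$, because inliers have $\rho\le K/2$. If also $\eta\le L^{-2}$, then (10) gives $k_t(x^+,z)^2\gtrsim K^2$. Thus $s_{t+1}^2\le(1-c't^{-2/3})s_t^2$ for a constant $c'>0$. Since $s_T^2\gtrsim1/T$, this occurs $O(T^{2/3}\log T)$ times below $T$. Lévy's lemma completes the count. ∎

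Call the remaining rounds *regular*, discarding finitely many initial rounds as needed. Put $\omega_t=\bar\rho_t/s_t$ and $\beta=\max\{3/2-\alpha,2/3\}$. Regular rounds have $\omega_t\preceq t^{\beta-1}\to0$.

**Lemma B.3 (Precision deficit).** In the setting of Lemma B.2, suppose that $\min\{t^{p/2},c_tt^{3/2}\}\preceq t^{3/2-a}$ with $a\le3/2$. Take $\varepsilon_0>0$ and $\delta$ with $\max\{\beta,2-a\}+2\varepsilon_0<\delta<1$. Put
$$h=T^{-\delta/(2\nu)},\qquad \mathrm{err}_t=t^{\varepsilon_0}\big(t^{3/2-a}\eta_t+t^\beta\eta_t^2\big).$$
Call a round $t<T$ *local* if $|x_{t+1}-z|<h$. Then:

(i) regular rounds satisfy $P_{t+1}-P_t\ge1-\mathrm{err}_t$;

(ii) $\sum_{\rm local}\mathrm{err}_t=o(T^\delta)$;

(iii) $\max_{t\le T}\|\phi_t\|\lesssim h^{-\nu}$ and $G_T\gtrsim T^{-\delta(1-1/\nu)}$.

*Proof.* The variance update and (4) give
$$P_{t+1}-P_t\ge\frac{\phi(x^+)^2}{1+\eta^2/\lambda},\qquad \phi(x^+)^2\ge\frac{W(x^+)}{s^3}-Ct\omega\eta^2.\tag{11}$$
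Let $\theta=\min\{\eta/m,\,2\lambda c\eta/s^3\}$. By Lemma A.1(iii), $\theta\preceq t^{3/2-a}\eta$. Using (2)–(4) at $x=z$,
$$\frac{W(x^+)}{s^3}\ge\frac{1-3\omega}{1+s^2/\lambda}-\theta.$$
If $\theta$ exceeds a small constant, then $\mathrm{err}_t\ge1$ and (i) is trivial. Otherwise $s^3\lesssim W(x^+)\le\eta^2(s+\bar\rho)$, so $s\lesssim\eta$. Then $\omega+s^2\lesssim(1+t\omega)\eta^2$, and (11) gives (i).

Let $\Gamma=\sum_{\rm local}\eta_t^2$. Apply Lemma A.1(ii) to dyadic shells around $z$, down to radius $1/T$:
$$\Gamma\lesssim\log^2T+\sum_{\rm local}|x_{t+1}-z|^{2\nu}\le\log^2T+T^{-\delta}S_T.$$
Let $D$ be $\sum_{\rm local}\mathrm{err}_t$ plus the number of irregular rounds below $T$. By Cauchy–Schwarz, $D\lesssim T^{\delta-\varepsilon_0}(1+\Gamma)$.

Since $P_t$ is nondecreasing, (i) gives $n_t-P_t\le D$ for all $t\le T$. Lemma 4.1 then gives $S_T\le D+CT^\delta$, so
$$\Gamma\lesssim\log^2T+T^{-\varepsilon_0}\Gamma.$$
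Thus $\Gamma\lesssim\log^2T$ and $D=o(T^\delta)$. This proves (ii), and Lemma 4.1 gives (iii). ∎

*Proof of Theorem 4.2.* For an unrestricted tuning take $a=a_*$, noting that $3/2-a_*=p/2$. Otherwise replace $a$ by $\min\{a,3/2\}$, which does not change $\delta(a)$.

Suppose $\mathcal E>\alpha(a)$. By (1) and Lemma B.1, $G_t\preceq t^{-(3/2-q)}$. Lemma B.3 then applies with $\beta=q$ and any $\delta\in(\delta(a),1)$. It gives $\mathcal E\le(1-1/\nu)\delta$, which is a contradiction as $\delta\downarrow\delta(a)$. The BSR statement follows from Lemma B.1 and $\Pr(\mathcal I)>0$. ∎

## C Proof for Section 4.2

We work on $\mathcal I$. By Theorem 4.2, it suffices to bound $\mathcal E$ from below. If $c_t=0$ or $a>3/2$, set $a=3/2$. The lower bound on $c_t$ is used only when $2-a>q$.

Fix a small $\varepsilon>0$. The symbol $\lesssim_\varepsilon$ allows a factor $T^{C\varepsilon}$, with $C$ independent of $\varepsilon$. Let $y_1,\dots,y_M$ be the sampled maximizers of round $t$, and define
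$$\bar k=\frac1M\sum_ik_t(\cdot,y_i),\qquad N_t=\{y\in B:|y-z|\le t^\varepsilon\sqrt{G_t}\}.$$
By Cauchy–Schwarz,
$$W_t(x)\ge\bar k(x)^2\Big/\textstyle\int\sigma_t\,d\pi_t.\tag{12}$$
A round is *near* if all $M$ paths are plausible and all $y_i\in N_t$. It is *good* if it is near and
$$\min_i\sigma_t(y_i)>t^{-\varepsilon}G_t,\qquad\sup_{N_t}|\nabla\bar k|>t^{-2\varepsilon}G_t^{3/2}.\tag{13}$$

**Lemma C.1 (MC samples spread out).** At most $T^{1-\varepsilon/8+o(1)}$ rounds below $T$ are near but not good. For large $T$, a fixed positive fraction of the rounds in $[T/2,T)$ is good.

*Proof.* Let $g,g'$ be independent posterior paths. Suppose both are plausible, with maximizers $y,y'\in B$. A gradient step from $y'$, using $\|g\|_{C^2}\lesssim l$, gives
$$|\nabla g(y')|^2/l\lesssim g(y)-g(y')\le2l\rho_t(y,y').$$
Strong concavity gives $|y'-z|\lesssim|\nabla f(y')|\le2l\sqrt{G_t(y')}$, and hence $G_t\lesssim l^2G_t(y')$. Therefore $\rho_t(y,y')\le uG_t$ forces $|\nabla g(y')|\lesssim l^2\sqrt{uG_t(y')}$. Given $g'$ and $\mathcal G_t$, this Gaussian event has probability $O(l^2\sqrt u)$.

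Now fix a subset of $B$ of $\rho_t$-diameter at most $uG_t$. Taking a square root, the probability that one path is plausible with its maximizer in this subset is $O(l\,u^{1/4})$.

The set $\{\sigma_t\le t^{-\varepsilon}G_t\}$ has $\rho_t$-diameter at most $2t^{-\varepsilon}G_t$, which handles the first condition of (13). For the second, fix $y_2,\dots,y_M$. Suppose two values $y,y'\in N_t$ of $y_1$ both violate it. Then $w=k_t(\cdot,y)-k_t(\cdot,y')$ has gradient at most $2Mt^{-2\varepsilon}G_t^{3/2}$ on the convex set $N_t$. Thus
$$\rho_t(y,y')^2=w(y)-w(y')\le4Mt^{-\varepsilon}G_t^2.$$

A round is therefore near but not good with conditional probability $\preceq t^{-\varepsilon/8}$. It is near with conditional probability at least $p_0^M$. Lévy's lemma gives both claims. ∎

**Lemma C.2 (Preliminary rate).** We have $s_T\preceq T^{-1/2}$ and $\mathcal E\ge(2\nu-1)/(3\nu)>1/2$.

*Proof.* Consider a good round in $[T/2,T)$, and put $Z=s_t+G_t$ and $W^*=\max W_t$. By (6) and (13), $Z\lesssim_\varepsilon\sigma_t(y_i)\lesssim_\varepsilon Z$. Hence $W^*\ge W_t(y_1)\gtrsim_\varepsilon Z^3$ and $\|\bar k\|\lesssim_\varepsilon Z$.

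Let $A=t^{-2\varepsilon}G_t^{3/2}$. Apply (7) to $\bar k$ with $j=1$ and $h^{\nu-1}$ a small multiple of $A/\|\bar k\|$. This gives $\|\bar k\|_\infty\gtrsim Ah$. With (12),
$$W^*\gtrsim_\varepsilon Z^3+G_t^{3\nu/(\nu-1)}Z^{-(\nu+1)/(\nu-1)}.\tag{14}$$

By (8), we may discard $o(T)$ rounds and assume $\eta_t\le T^{-p/2+\varepsilon}$. Since $a\ge a_*$, inequality (2) gives
$$W^*\lesssim_\varepsilon W_t(x^+)+T^{-3/2}.$$
By (4), $W_t(x^+)\lesssim_\varepsilon\eta_t^2Z$. Thus $Z\lesssim_\varepsilon T^{-p/2}$.

Among the remaining good rounds, choose a set of size $\gtrsim T/\log^2T$ on which $s_t$ and $G_t$ each vary by at most a factor of two. Apply Lemma A.2 from its first round $t_0$, with $r=T^\varepsilon\sqrt{G_{t_0}}$. Some round in the set has $\max_ik_t(x^+,y_i)^2\lesssim_\varepsilon Z^2/T+Z^{2\nu}$. In that round,
$$W^*\lesssim_\varepsilon Z/T+Z^{2\nu-1}+T^{-3/2}.$$
Compare this with (14). Since $\nu>2$ and $Z$ is polynomially small, the middle term is absorbed by $Z^3$ for small $\varepsilon$. We get $Z\lesssim_\varepsilon T^{-1/2}$, and then $G_t\lesssim_\varepsilon T^{-(2\nu-1)/(3\nu)}$. Use the monotonicity of $s_t$ and $G_t$, and let $\varepsilon\downarrow0$. ∎

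*Proof of Theorem 4.3.* Let $\delta_0=\max\{3/2-\mathcal E,\delta(a)\}<1$. Fix $\delta\in(\delta_0,1)$, and put $h=T^{-\delta/(2\nu)}$ and $\zeta=T^{\delta-1}$. Lemma B.3 applies with $\alpha=\mathcal E$.

By Lemmas 4.1 and C.2, there are $n_T\ge P_T-CT^\delta\ge T^{1-o(1)}$ local rounds. Let $J$ consist of the regular local rounds with $t\ge T^{1-\varepsilon}$, excluding those that are near but not good. Then $|J|\ge T^{1-o(1)}$. For small $\varepsilon$, every $t\in J$ satisfies
$$\omega_t+s_t^2+t^{2\varepsilon}G_t/s_t\lesssim\zeta.\tag{15}$$

**Step 1: the total excess is small.** Define
$$V_t=\min\Big\{2,\ s_t^{-3}\max_x\big(\widetilde W_t(x)+2\lambda c_t\sigma_t(x)\big)\Big\}.$$
By (2) and (11), regular rounds satisfy $P_{t+1}-P_t\ge V_t-\mathrm{err}_t$. Use this on $J$, and use Lemma B.3(i) on the other regular local rounds. Since $P_T\le n_T+CT^\delta$ by Lemma 4.1,
$$\sum_{t\in J}(V_t-1)\le CT^\delta.\tag{16}$$

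**Step 2: test points.** Let $t\in J$ and $\psi=\bar k/s_t^2$. By (5),
$$\|\psi-\phi_t\|\le\omega_t/s_t\preceq t^{1-\mathcal E}+t^{1/6}.$$
Both exponents are below $\delta/2$, so Lemma B.3(iii) gives $\|\psi\|\lesssim h^{-\nu}$.

Take $z'\in N_t$ and a unit vector $v$ with $A:=\partial_v\psi(z')\ge0$. We claim that, for $0\le\tau\le h$,
$$V_t\ge\min\Big\{2,\ 1+A\tau+\frac{2\lambda c_t\sigma_t(z'+\tau v)}{s_t^3}-\frac{C\tau^2}{h^2}-C\zeta\Big\}.\tag{17}$$
By (12), $W_t/s_t^3\ge\psi^2/(1+\omega_t)$. By (15) and Lipschitz continuity, $\sigma_t^2(z'+\tau v)\lesssim\zeta+\tau^2$. If $|\psi|\ge2$ somewhere on $[z',z'+hv]$, these bounds give $V_t=2$. Otherwise (7) gives $|\partial_v^2\psi|\lesssim h^{-2}$ on this segment. Also $\psi(z')\ge1-C\zeta$ by (6) and (15). Taylor's theorem and $\psi^2\ge2\psi-1$ prove (17).

**Step 3: the excess from MC noise.** We show that
$$G_T\lesssim_\varepsilon T^{-1+\delta(1+1/\nu)/3}.\tag{18}$$
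Since $\delta>3/4$, we may assume $G_T\ge T^{-4/5}$. For $t\in J$ and small $\varepsilon$, Lemmas A.4 and B.2 give $|y_i-z|^2\preceq G_t+t^{-5/6}\lesssim G_t$. Thus every round in $J$ is near, and hence good.

By (13), we can choose $z'$ and $v$ with $A\gtrsim_\varepsilon TG_T^{3/2}$. Optimizing (17) over $\tau$ gives
$$V_t-1\ge c'\min\{1,A^2h^2\}-C\zeta$$
for a constant $c'>0$. Since $\delta<1$, inequality (16) forces $T^2G_T^3h^2\lesssim_\varepsilon T^{\delta-1}$. This is (18).

**Step 4: the excess from regularization.** Suppose $2-a>q$. We show that
$$G_T\lesssim_\varepsilon T^{\delta(1+1/\nu)-2(2-a)}.\tag{19}$$
Since $\delta>2-a$, we may assume that $G_T/h^{2\nu-2}$ exceeds any given constant.

Take $z'=z$ and a direction $v$ in which the derivative at $z$ has posterior variance at least $G_t/d$. Choose its sign so that $A\ge0$. By (5), some $g$ satisfies $\|g\|\le1$, $|g|\le\sigma_t$, and $\partial_vg(z)\ge\sqrt{G_t/d}$. Applying (7) to $g$ gives
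$$\max_{0\le\tau'\le\tau}\sigma_t(z+\tau'v)\gtrsim\tau\sqrt{G_T}\qquad(\tau\le h).$$
Hence (17) gives $V_t-1\ge c'\min\{1,A'^2h^2\}-C\zeta$, where
$$A'=c_t\sqrt{G_T}/s_t^3\gtrsim_\varepsilon T^{3/2-a}\sqrt{G_T}.$$
Inequality (16) now yields (19).

**Step 5: conclusion.** Let $\varepsilon\downarrow0$ and then $\delta\downarrow\delta_0$. By (18), $\mathcal E\ge1-\delta_0(1+1/\nu)/3$. If $\delta_0=3/2-\mathcal E$, this rearranges to $\delta_0\le q$. Thus $\delta_0=\delta(a)$ in every case.

If $\delta(a)=q$, then $\mathcal E\ge3/2-q=\alpha(a)$ by (1). If $\delta(a)=2-a>q$, then (19) gives $\mathcal E\ge(1-1/\nu)(2-a)=\alpha(a)$. ∎

## D Proof for Section 4.3

*Proof of Theorem 4.4.* Use (2) at a maximizer of $\sigma_t$, together with $W_t(x^+)\le\eta_t^2m_t$. This gives
$$1-\eta_t/m_t\le\eta_t^2/(2\lambda c_t).\tag{20}$$
Hence $\eta_t^2\ge\min\{m_t^2/4,\lambda c_t\}$. Summing over $[T/2,T)$ and using (8) gives $\min\{m_T^2,T^{-a}\}\lesssim T^{-p}\log T$. Since $a<p$,
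$$m_T^2\lesssim T^{-p}\log T$$
with a deterministic constant. Inequality (20) now gives $\eta_t/m_t\to1$.

By Lemma A.1(iii), every fixed subcube receives $T^{1-o(1)}$ queries. Choosing one that avoids $z$ proves the cumulative regret claim.

By (5) and (7) with $h=m_T^{1/\nu}$,
$$\max_xG_T(x)\le\bar G:=C(T^{-p}\log T)^{1-1/\nu}.$$
If $f$ is plausible, then $r_T\le\log T\,\sqrt{\bar G}\,|\hat x_T-z|$. For large $T$, this implies $r_T\le\min\{1,\bar G\log^2T/\kappa\}$. The implausible case contributes negligibly, by Cauchy–Schwarz. Lemma A.3 therefore gives
$$\mathrm{BSR}_T\lesssim\bar G\log^3T,\qquad \mathcal E\ge p(1-1/\nu)=\frac{2\nu-2}{2\nu+d}.$$

Conversely, $\eta_t^2\gtrsim T^{-p}$ for all $t<T$, by Lemma A.1(iii) and $\eta_t/m_t\to1$. Take $h^{2\nu}$ to be a small multiple of $T^{-p}$. Lemma A.1(ii) gives $S_T\le n_T\lesssim T^p\log T$, so Lemma 4.1 gives $G_T\gtrsim T^{-p(1-1/\nu)}/\log T$. By Lemma B.1, neither $\mathcal E$ on $\mathcal I$ nor the exponent of $\mathrm{BSR}_T$ can be larger. ∎
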